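\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\kk}{\mathrm{k}}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tr}{tr}

\title{The Complexity of Sparse Multi-Kernel Regression\\ in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regression with generalized total-variation (gTV) regularization produces sparse kernel expansions whose positions have to be learned. We determine the radial kernels for which this can be done in polynomial time in arbitrary dimension. For Gaussian kernels and any fixed regularization parameter $\lambda$, we give a deterministic algorithm that comes within $\varepsilon$ of the global minimum. Its running time is polynomial in the dimension, the number of samples, the number of kernels, and $\log(1/\varepsilon)$, with no separation or nondegeneracy assumption. Its exponential dependence on $1/\lambda$ is optimal, up to logarithmic factors in the exponent, under the exponential-time hypothesis. We then show that the Gaussian is an exception. For every other radial kernel that decays and is positive-definite in all dimensions, and for the super-exponential kernels, the problem is NP-hard at a fixed value of $\lambda$. Finally, we give a dimension-free approximation scheme for the usual radial kernels, including the Bessel potentials.
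\end{abstract}

\section{Introduction}

Kernel methods estimate a function $f:\R^d\to\R$ from samples $(x_m,y_m)$, $m=1,\ldots,M$, by a linear combination of shifted kernels. In a reproducing-kernel Hilbert space (RKHS), the shifts are the data points. Training then reduces to a convex problem of size $M$, and the dimension $d$ only affects the cost of evaluating the kernel \cite{SS}. Sparsity-promoting methods let the shifts range over all of $\R^d$. The subject of this paper is the computational price of that freedom.

\subsection{gTV Regularization in Machine Learning}

Aziznejad and Unser \cite{AU} write $f=\sum_{n=1}^Nf_n$ and penalize $\sum_n\|\mathrm{L}_n\{f_n\}\|_{\mathcal M}$, where the $\mathrm{L}_n$ are invertible shift-invariant operators and $\|\cdot\|_{\mathcal M}$ is the total-variation norm of measures. Let $\kk_n$ be the kernel given by the Green's function of $\mathrm{L}_n$, and let $\mu_n=\mathrm{L}_n\{f_n\}$. With the quadratic loss, their problem is to minimize
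\begin{equation}\label{Pb}
J=\frac1{2M}\sum_{m=1}^M\big(f(x_m)-y_m\big)^2+\lambda\sum_{n=1}^N\|\mu_n\|_{\mathcal M},
\qquad f=\sum_{n=1}^N\int_{\R^d}\kk_n(\cdot,z)\,\mathrm d\mu_n(z),
\end{equation}
over bounded signed measures $\mu_n$. Their representer theorem shows that the minimum $J^*$ is reached by an expansion
\begin{equation}\label{Exp}
f=\sum_{n=1}^N\sum_{l=1}^{M_n}a_{n,l}\,\kk_n(\cdot,z_{n,l}),\qquad \sum_{n=1}^NM_n\le M,
\end{equation}
for which the penalty is $\lambda\sum_{n,l}|a_{n,l}|$. Gaussian kernels are not admissible in the operator formalism of \cite{AU}, but the form \eqref{Pb} makes sense for them too.

The representer theorem does not say how to find the positions $z_{n,l}$. The experiments of \cite{AU} use a grid in dimension one, and the efficient computation of the positions in high dimensions is left there as an open problem.

\subsection{Toward Dimension-Free Algorithms}

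Conditional-gradient and exchange methods \cite{BP,DDPS,FGW} solve problems such as \eqref{Pb} by adding kernels iteratively. Each iteration assumes access to a global maximizer of a signed sum of kernels, which is in practice sought on a grid. Particle gradient descent reaches accuracy $\varepsilon$ at a cost proportional to $\log(1/\varepsilon)$, under nondegeneracy assumptions and with constants that are exponential in $d$ \cite{Chizat}. A stochastic variant with a global-convergence guarantee appears in \cite{DGM}. For the analogous problem with neural networks, Bach \cite{Bach} identified the maximization step as the computational bottleneck and related it to hard problems on half-spaces.

The closest dimension-free results concern the mode of a kernel density estimate, which is a sum with positive weights. Lee, Li, and Musco \cite{LLM} and Luo, Musco, and Widdershoven \cite{LMW} approximate it by random projection, in a time that is exponential in a power of the inverse accuracy. The second paper also proves NP-hardness for the box kernel. To our knowledge, no algorithm for \eqref{Pb} was known to be polynomial in $M$, $d$, and $1/\varepsilon$, even for a fixed $\lambda$.

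\subsection{Our Contribution}

We normalize the problem so that $\kk_n(x,x)=1$ and $\frac1M\sum_my_m^2\le1$. Our results are the following.
\begin{itemize}
\item For Gaussian kernels with arbitrary covariances, \eqref{Pb} can be solved to accuracy $\varepsilon$ in time
\[
\big(\lambda^{-1}\log(1/\varepsilon)\big)^{O(\lambda^{-1}\log(1/\lambda))}\times\poly(\text{input length}).
\]
For each fixed $\lambda$, this is polynomial time (Theorem \ref{Thm:Main}).
\item Under the exponential-time hypothesis, the dependence on $\lambda$ cannot be reduced to $2^{o(1/\lambda)}$ (Theorem \ref{Thm:ETH}).
\item For every non-Gaussian radial kernel in the sense of Definition \ref{Def:Radial}, there is a fixed $\lambda$ at which no algorithm is polynomial in the input length and $1/\varepsilon$, unless $\mathrm P=\mathrm{NP}$. This covers the Bessel potentials of \cite{AU}. The same holds for the super-exponential kernels of that paper (Theorem \ref{Thm:Hard}).
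\item For the usual radial kernels, a cost within a factor $1+\delta$ of the minimum can still be reached in time $(\delta\lambda)^{-O(1/(\delta\lambda))}\times\poly(\text{input length})$ (Theorem \ref{Thm:Scheme}).
\end{itemize}

The main algorithm rests on a structural property of signed sums of Gaussians. Near a peak of height at least $\lambda$, the high superlevel sets are convex in all but $O(\lambda^{-1}\log(1/\lambda))$ directions. Maximizing over the convex directions leaves an analytic function of the others. The general strategy of searching a few leading eigendirections is borrowed from low-rank quadratic programming \cite{Vavasis} and subspace enumeration \cite{ABS}. The passage from peaks to regression follows the equivalence of separation and optimization \cite{GLS}. The use of the Motzkin--Straus identity to prove hardness on a sphere goes back to \cite{Nesterov}.

\subsection{Roadmap}

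Section 2 introduces the kernels and the model of computation. In Section 3, we relate \eqref{Pb} to the peaks of kernel expansions and establish the structural property. Section 4 contains the main results, which we discuss and illustrate in Section 5. The remaining proofs are in the appendices.

\section{Preliminaries}

Throughout, $\|\cdot\|$ is the Euclidean norm, and $c,C$ denote positive constants that may change from line to line.

\subsection{Kernels}

\begin{definition}\label{Def:Radial}
A radial kernel is a function $\kk(x,z)=\kappa(\|x-z\|^2)$ with a profile
\[
\kappa(s)=\int_0^\infty\ee^{-ts}\,\mathrm d\nu(t),
\]
where $\nu$ is a probability measure on $(0,\infty)$. It is Gaussian if $\nu$ is a point mass.
\end{definition}

By Schoenberg's theorem \cite{Schoenberg}, these are exactly the continuous profiles with $\kappa(0)=1$ and $\kappa(\infty)=0$ that give a positive-definite kernel in every dimension. Since $t^j\ee^{-ts}\le j!/s^j$, we have that
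\begin{equation}\label{Eq:Der}
0<(-1)^j\kappa^{(j)}(s)\le j!\,s^{-j},\qquad s>0,\ j\ge0.
\end{equation}
We scale the Gaussian profile as $\kappa(s)=\ee^{-s/2}$.

A profile is \emph{effective} if it can be evaluated at rational points to $b$ bits in polynomial time, and if $1-\kappa(s)\le Cs^{c}$ and $\kappa(s)\le Cs^{-c}$. Examples, with rational parameters, are $(1+s)^{-\beta}$ for $\beta>0$, $\exp(-s^{\alpha/2})$ for $0<\alpha\le2$, and the normalized Bessel potentials of order $d+2\beta$ (Mat\'ern kernels), whose profile depends on $\beta$ alone.

We also consider the super-exponential kernels $\exp(-\sum_i|x_i-z_i|^\alpha)$ of \cite{AU}, with rational $\alpha\in(0,2)$. They are not radial.

\subsection{Model of Computation}

We count bit operations. The profile is fixed. An instance consists of rational data with $\frac1M\sum_my_m^2\le1$, a rational $\lambda\in(0,\frac12]$, and invertible rational matrices $\mathbf A_n$ that define the kernels $\kk_n(x,z)=\kk(\mathbf A_nx,\mathbf A_nz)$. Input points may be repeated. The bit length of the instance is denoted by $B$, so that $M,N,d\le B$.

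\begin{definition}
An algorithm solves \eqref{Pb} to accuracy $\varepsilon$ if it returns an expansion \eqref{Exp} with rational parameters and cost at most $J^*+\varepsilon$, together with a number within $\varepsilon$ of $J^*$.
\end{definition}

We use the following classical results.
\begin{enumerate}[label=(T\arabic*)]
\item\label{T:Ell} At each step, the ellipsoid method \cite{GLS} receives a half-space whose boundary passes through the center of the current ellipsoid, and it encloses the retained half in a new ellipsoid. The volume shrinks by any prescribed factor $\beta$ in a time that is polynomial in the input length and $\log(1/\beta)$. In particular, a Lipschitz concave function on a ball, with efficiently computable values and gradients, can be maximized to accuracy $\beta$ in polynomial time. Rational linear and convex quadratic programs can be solved exactly in polynomial time \cite{GLS,KTK}.
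\item\label{T:Ren} The real feasibility of $p$ polynomial inequalities of degree at most $D\ge2$ in $r$ variables, with $b$-bit integer coefficients, can be decided in time $(pD)^{O(r)}\poly(b)$ \cite{Renegar}.
\item\label{T:MS} The clique number $\omega$ of a graph with edge set $E$ is NP-hard to compute. The maximum of $\sum_{\{i,j\}\in E}p_ip_j$ over probability vectors $p$ is $\frac12(1-1/\omega)$ \cite{MS}.
\item\label{T:Has} Let $T$ be an average of monomials $\pm s_is_js_l$, each with three distinct indices. For each $\gamma\in(0,\frac12)$, it is NP-hard to distinguish $\max T\ge\frac12$ from $\max T\le\gamma$, the maxima being over $\{\pm1\}^n$ \cite{Hastad}.
\item\label{T:ETH} The exponential-time hypothesis (ETH) states that 3-SAT in $n$ variables requires time $2^{cn}$ for some $c>0$. By the sparsification lemma \cite{IPZ} and the standard linear-size reductions, it rules out a $2^{o(n)}$ algorithm for the maximum cut of a graph with $n$ vertices.
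\end{enumerate}

\section{Peaks of Kernel Expansions}

For points $x_m$ and weights $w$ with $\|w\|_1=\sum_m|w_m|\le1$, we write
\[
F_w(z)=\sum_m w_m\,\kk(x_m,z).
\]

\begin{definition}
A $(\lambda,\eta)$-peak finder is an algorithm that takes rational points and weights with $\|w\|_1\le1$ and returns a rational point $z$. This point must satisfy $F_w(z)\ge\sup F_w-\eta$ whenever $\sup F_w\ge\lambda$.
\end{definition}

The next two propositions link peaks to regression in both directions. They are proved in Appendix \ref{App:Red}.

\begin{proposition}\label{Prop:Up}
Assume that the profile is effective and that a $(\lambda,\eta)$-peak finder is available. For $\varepsilon\in(0,1)$, one can compute an expansion \eqref{Exp} of cost at most $(1+2\eta/\lambda)J^*+\varepsilon$. This takes $\poly(B,\log\frac1{\varepsilon\eta})$ calls to the peak finder, on inputs of that length, and a polynomial overhead.
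\end{proposition}

\begin{proposition}\label{Prop:Down}
Let $\kk$ be radial or super-exponential. Let $F_w$ have $M_0$ terms, with rational points and weights, $\|w\|_1\le1$, and $\|F_w\|_\infty\ge4\lambda$. Let $M\ge2M_0$, and let $\eta\le\lambda$ be the inverse of an integer. Then, $\|F_w\|_\infty$ can be computed within $4\eta/\lambda$ by solving $1/\eta$ instances of \eqref{Pb} to accuracy $\eta^2/5$. These instances have $M$ samples, the single kernel $\kk$, and the parameter $\lambda$.
\end{proposition}

Both of our peak finders begin by setting aside a small number of directions.

\begin{lemma}\label{Lem:Split}
Given a rational positive-semidefinite matrix $\mathbf S$ and a rational $\tau>0$, one can compute in polynomial time rational bases of an orthogonal decomposition $\R^d=U\oplus V$ such that $\dim U\le\tr(\mathbf S)/\tau$ and $v^T\mathbf Sv\le\tau\|v\|^2$ for all $v\in V$.
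\end{lemma}
\begin{proof}
Symmetric Gaussian elimination gives a rational basis in which the form $\tau\|v\|^2-v^T\mathbf Sv$ is diagonal. Let $V$ be spanned by the basis vectors on which the form is nonnegative, and let $U=V^\perp$. By Sylvester's law of inertia, $\dim U$ is the number of eigenvalues of $\mathbf S$ that exceed $\tau$.
\end{proof}

We now state the structural property of the Gaussian kernel. The weights may have either sign.

\begin{theorem}[Hidden concavity]\label{Thm:Conc}
Let $\kk(x,z)=\ee^{-\|x-z\|^2/2}$, $F=F_w$, $\lambda\in(0,\frac12]$, and $R\ge2+\sqrt{2\log(1/\lambda)}$. Let $U\oplus V$ be given by Lemma \ref{Lem:Split} for
\[
\mathbf S=\sum_{\|x_m\|\le4R}|w_m|\,x_mx_m^T,\qquad\tau=\lambda/8,
\]
so that $\dim U\le128R^2/\lambda$. For $t\in\R$ and $u\in U$, define
\[
\Phi_t(z)=\ee^{\|z\|^2/2}\big(F(z)-t\big),\qquad H(u)=\max_{v\in V,\ \|v\|\le R}F(u+v).
\]
\begin{enumerate}[label=(\roman*)]
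\item If $t\ge\lambda/2$, $\|z\|\le2R$, and $e\in V$ is a unit vector, then $\partial_e^2\Phi_t(z)\le-\frac\lambda4\ee^{\|z\|^2/2}$.
\item Let $z^*=u^*+v^*$ be a maximizer of $F$ with $F(z^*)\ge\lambda$ and $\|z^*\|\le R-2$. Let $\varrho=c_0\lambda^2$, where $c_0>0$ is an absolute constant. On the ball $\|u-u^*\|<\varrho$ of $U$, we have that $H\ge\lambda/2$. Moreover, $H$ extends holomorphically to the complex ball with the same center and radius, where $|H|\le2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) If $\|x\|>4R$ and $\|z\|\le2R$, then $\|x-z\|\ge\|x\|/2$, so that
\[
\kk(x,z)\|x\|^2\le\|x\|^2\ee^{-\|x\|^2/8}\le6\,\ee^{-\|x\|^2/16}\le6\,\ee^{-R^2}\le\lambda/8.
\]
The other points are controlled by $\mathbf S$. Hence, $\sum_m|w_m|\kk(x_m,z)\langle x_m,e\rangle^2\le\lambda/4$. Now,
\[
\Phi_t(z)=\sum_mw_m\ee^{-\|x_m\|^2/2+\langle x_m,z\rangle}-t\,\ee^{\|z\|^2/2}.
\]
The claim follows from
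\[
\ee^{-\|z\|^2/2}\,\partial_e^2\Phi_t(z)=\sum_mw_m\kk(x_m,z)\langle x_m,e\rangle^2-t-t\langle z,e\rangle^2\le\frac\lambda4-\frac\lambda2.
\]

(ii) The function $F$ extends to an entire function on $\mathbb C^d$ with $|F(z)|\le\ee^{\|\mathrm{Im}\,z\|^2/2}$. We apply Cauchy's estimate along up to three unit directions, with radius $1/3$ in each. This shows that the first three derivatives of $F$, as multilinear forms, have norm at most $27\ee^2<C_0:=200$ on the complex ball $\|z-z^*\|\le1$.

Let $P$ be the orthogonal projection onto $V$, and let $\mathbf Q$ be the restriction of $P\nabla^2F(z^*)$ to $V$. For $t=F(z^*)$, both $F-t$ and $\nabla F$ vanish at $z^*$, so that $\nabla^2\Phi_t(z^*)=\ee^{\|z^*\|^2/2}\nabla^2F(z^*)$. By (i), the real symmetric operator $\mathbf Q$ is invertible, with $\|\mathbf Q^{-1}\|\le4/\lambda$.

Set $\varrho_1=\lambda/(16C_0)$ and $\varrho=\lambda\varrho_1/(8C_0)$. For $u$ and $v$ in the complexifications of $U$ and $V$, with $\|u-u^*\|<\varrho$ and $\|v-v^*\|\le\varrho_1$, consider
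\[
\Theta_u(v)=v-\mathbf Q^{-1}P\nabla F(u+v).
\]
Its derivative in $v$ has norm at most $(4/\lambda)\,C_0\,2\varrho_1=\frac12$. In addition, $\|\Theta_u(v^*)-v^*\|\le(4/\lambda)C_0\varrho=\varrho_1/2$. Thus, $\Theta_u$ is a contraction of the ball $\|v-v^*\|\le\varrho_1$ into itself. Its fixed point $v(u)$ is the uniform limit of the iterates started at $v^*$. It is therefore holomorphic in $u$, and real when $u$ is real. The function $\widetilde H(u)=F(u+v(u))$ is holomorphic and bounded by $\ee^{1/2}<2$.

Let $u$ be real and set $t=\widetilde H(u)$. Then, $t\ge\lambda-2C_0\varrho_1\ge\lambda/2$ and $\|u\|,\|v(u)\|\le R$. The function $v\mapsto\Phi_t(u+v)$ and its gradient vanish at $v(u)$. This function is concave on $\|v\|\le R$ by (i), so it is nonpositive there. This means that $H(u)=t=\widetilde H(u)$.
\end{proof}

\section{Multiple-Kernel Regression in High Dimensions}

\subsection{Gaussian Kernels}

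\begin{theorem}[Gaussian multiple-kernel regression]\label{Thm:Main}
For Gaussian kernels and $\varepsilon\in(0,\frac14]$, a deterministic algorithm solves \eqref{Pb} to accuracy $\varepsilon$ in time
\[
\big(\lambda^{-1}\log(1/\varepsilon)\big)^{O(r)}\poly(B),\qquad r=\min\big\{d,\lceil\lambda^{-1}\log(1/\lambda)\rceil\big\}.
\]
All implied constants are absolute.
\end{theorem}

\begin{proof}
Since $J^*\le\frac12$, Proposition \ref{Prop:Up} reduces the task to building a $(\lambda,C\eta)$-peak finder, where $\eta$ is a small constant multiple of $\lambda\varepsilon$. Our finder produces a list of candidates, evaluates $F=F_w$ on them within $\eta$, and returns the best one. It is therefore enough that one candidate be good. Let $z^*$ be a maximizer of $F$, with $F(z^*)\ge\lambda$. We proceed in four parts.

\textbf{Part 1: Localization.} Since $\|w\|_1\le1$, some data point satisfies $\kk(x_m,z^*)\ge\lambda$. We try each data point as the origin. We fix an integer $R\ge2+\sqrt{2\log(1/\lambda)}$ with $R^2=O(\log(1/\lambda))$. For the right origin, $\|z^*\|\le R-2$. We compute the spaces $U,V$ of Theorem \ref{Thm:Conc}, write $z^*=u^*+v^*$, and set $p=\dim U=O(r)$. Then, $H(u^*)=F(z^*)$. The function $H$ is $1$-Lipschitz because $F$ is.

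\textbf{Part 2: Maximization over $V$.} Let $u\in U$ be rational, with $\|u\|\le R$ and $H(u)\ge\lambda/2$, and let $\beta>0$. For $t\in[\lambda/2,1]$, the function $\Phi_t(u+\cdot)$ is concave and $\lambda^{-O(1)}$-Lipschitz on the ball $\|v\|\le R$ of $V$. By \ref{T:Ell}, we find a point $v_t$ of this ball that maximizes it within $\beta$. If $t\le H(u)$, the maximum is nonnegative, and so $F(u+v_t)\ge t-\beta$.

We accept $t$ if an evaluation of $F(u+v_t)$ within $\beta$ gives at least $t-2\beta$. Every $t\le H(u)$ is accepted, and every accepted $t$ satisfies $F(u+v_t)\ge t-3\beta$. Bisection on $t$ thus gives a point $v$ of the ball with
\[
H(u)-4\beta\le F(u+v)\le H(u).
\]
The time is polynomial in $\log(1/\beta)$ and in the length of the input. If $H(u)<\lambda/2$, the procedure stops within the same time with an arbitrary answer.

\textbf{Part 3: Maximization over $U$.} If $p=0$, Part 2 suffices. Otherwise, we use coordinates in a rational orthogonal basis of $U$ whose vectors have lengths in $[\frac12,1]$. We cover $[-2R,2R]^p$ with cubes of side $\ell=\varrho/(4p)$ and keep those that lie in $\{\|u\|\le R\}$. There are $\lambda^{-O(p)}$ of them, and one contains $u^*$.

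Let $D=p+\lceil\log_2(1/\eta)\rceil$. On each cube, we use Part 2 to evaluate $H$ within $2^{-Dp}\eta$ on the equispaced grid of $(D+1)^p$ nodes. We then form the polynomial $\pi$, of degree at most $D$ in each variable, that interpolates these values.

We claim that $|\pi-H|\le2\eta$ on a cube that contains $u^*$. Consider first a univariate function $g$ that is holomorphic, with $|g|\le1$, within distance $2\ell$ of an interval of length $\ell$. By Cauchy's estimate and the Hermite--Genocchi formula, its divided differences of order $j$ on the interval are at most $(2\ell)^{-j}$ in modulus. Newton's formula then gives, for the interpolant $Ig$ of degree $D$,
\[
|Ig|\le2,\qquad|g-Ig|\le2^{-D-1}\qquad\text{on the interval}.
\]
A complex point whose coordinates lie within $2\ell$ of the sides of our cube is at distance at most $3\ell\sqrt p<\varrho$ from $u^*$. By Theorem \ref{Thm:Conc}(ii), the univariate bounds apply to $H/2$, one variable at a time. Let $I_i$ denote interpolation in the $i$th variable. The identity
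\[
\mathrm{Id}-I_1\cdots I_p=\sum_{i=1}^pI_1\cdots I_{i-1}(\mathrm{Id}-I_i)
\]
gives $|H-I_1\cdots I_pH|\le2^{p-D}\le\eta$ on the cube. The $j$th Lagrange polynomial of $D+1$ equispaced nodes is bounded by $\binom Dj$. Hence, the errors in the nodal values are amplified by at most $2^{Dp}$, and the claim follows.

On each cube, we use \ref{T:Ren} and bisection to find a level within $\eta$ of $\max\pi$ that $\pi$ reaches or exceeds. By bisecting the coordinates, we then find a rational point $u$ of the cube within distance $\eta$ of the corresponding superlevel set. On a cube that contains $u^*$, we obtain $H(u)\ge H(u^*)-6\eta$. A last call to Part 2 gives a candidate $u+v$ with $F(u+v)\ge F(z^*)-7\eta$.

\textbf{Part 4: Running time.} There are $M$ origins and $\lambda^{-O(r)}$ cubes for each of them. A cube requires $(D+1)^p+1$ calls to Part 2 and polynomially many calls to \ref{T:Ren}, each with $2p+1$ inequalities of degree at most $pD$. Up to a polynomial factor in the input length, the total is $(rD/\lambda)^{O(r)}=(\lambda^{-1}\log(1/\varepsilon))^{O(r)}$.
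\end{proof}

Since $(\log(1/\varepsilon))^j\le j!/\varepsilon$, the running time is also at most
\[
2^{O(\lambda^{-1}\log^2(1/\lambda))}\poly(B,1/\varepsilon).
\]
The next theorem shows that only the logarithms in this exponent can be improved. Its proof is in Appendix \ref{App:ETH}.

\begin{theorem}\label{Thm:ETH}
Under the ETH, no algorithm solves \eqref{Pb} with a single Gaussian kernel to accuracy $\varepsilon$ in time $2^{o(1/\lambda)}\poly(B,1/\varepsilon)$. This remains true if the instances are restricted to $\lambda=M^{-1/2}$.
\end{theorem}

\subsection{Non-Gaussian Kernels}

\begin{theorem}[Hardness at a fixed regularization parameter]\label{Thm:Hard}
Let $\kk$ be a non-Gaussian radial kernel or a super-exponential kernel. There is a constant $\lambda_0>0$ such that, for every fixed rational $\lambda\in(0,\lambda_0]$, no algorithm solves \eqref{Pb} with the single kernel $\kk$ to accuracy $\varepsilon$ in time $\poly(B,1/\varepsilon)$, unless $\mathrm P=\mathrm{NP}$.
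\end{theorem}

\begin{proof}
We treat radial kernels here and super-exponential kernels in Appendix \ref{App:Super}. Let $G$ be a graph with edge set $E$, clique number $\omega$, and $n$ vertices. We may assume that $n$ is large. We work in dimension $d=n+K$, where $K=n^{36}$. We identify $\R^n$ with the first $n$ coordinates, denote the canonical basis by $(e_l)$, and write $s=\|z\|^2$.

\textbf{Part 1: Averaging over orthogonal directions.} We claim that, for all $\xi\in\R^n$, $a>0$, and $z\in\R^d$,
\begin{equation}\label{Eq:Avg}
\bigg|\frac1K\sum_{l>n}\kk(\xi+ae_l,z)-\kappa\big(a^2+\|z-\xi\|^2\big)\bigg|\le\frac5{\sqrt K}.
\end{equation}
Let $s'=\|z-\xi\|^2\ge\sum_{l>n}z_l^2$. The $l$th term is $\kappa(a^2+s'-2az_l)$. At most one index has $z_l^2>s'/2$, and it contributes at most $1/K$ to the error. For the other indices, $2a|z_l|\le\frac34(a^2+s')$. By \eqref{Eq:Der}, the $l$th term then differs from $\kappa(a^2+s')$ by at most $8a|z_l|/(a^2+s')$. The claim follows from $\frac1K\sum_{l>n}|z_l|\le\sqrt{s'/K}$ and $2a\sqrt{s'}\le a^2+s'$.

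For $\|\xi\|\le\frac12$, we choose a rational $a$ with $|a^2+\|\xi\|^2-1|\le K^{-1/2}$. By \eqref{Eq:Der} and \eqref{Eq:Avg}, an average of $K$ kernels approximates
\[
g_z(\xi)=\kappa\big(1+s-2\langle\xi,z\rangle\big)
\]
within $O(K^{-1/2})$, uniformly in $z$.

\textbf{Part 2: A sphere of peaks.} Chebyshev's integral inequality gives $\kappa(1+s)\ge\kappa(1)\kappa(s)$. The number $\kappa(2)-\kappa(1)^2$ is the variance of $\ee^{-t}$ under $\nu$. It is positive because the kernel is not Gaussian. We fix a rational $\beta\in(0,\kappa(1)]$ with $\kappa(1)-\beta<\kappa(2)-\kappa(1)^2$, and we set
\[
h(s)=\kappa(1+s)-\beta\kappa(s)=g_z(0)-\beta\,\kk(0,z).
\]
Then, $h\ge0$, $h(1)>h(0)$, and $h(\infty)=0$. Hence, $h$ reaches its maximum at some $s_0>0$. We take $\lambda_0=h(s_0)/13$.

\textbf{Part 3: Encoding the graph.} For $\|\xi\|\le\frac12$, the argument of $\kappa$ in $g_z(\xi)$ is at least $(1+s)/2$. By \eqref{Eq:Der}, the partial derivatives of $g_z$ of order $j$ are bounded by $2^jj!$, uniformly in $z$. Let $\Delta_i$ be the central second difference in $\xi_i$ with step $\rho=n^{-3}$. For $i\neq j$, Taylor's formula gives
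\[
\rho^{-4}\Delta_i\Delta_jg_z(0)=16\,\kappa^{(4)}(1+s)\,z_i^2z_j^2+O(\rho^2).
\]
Let $\theta=\rho^4/(8n^2)$ and consider
\[
h(s)+\theta\rho^{-4}\sum_{\{i,j\}\in E}\Delta_i\Delta_jg_z(0).
\]
This is a combination of $\kk(0,z)$ and of values of $g_z$, and its coefficients have an absolute sum of at most $3$. We replace each value of $g_z$ by the average from Part 1. Since $K^{-1/2}=8\theta n^{-4}$, we obtain in polynomial time rational points and weights, with $\|w\|_1\le1$, such that
\[
3F_w(z)=h(s)+16\,\theta\,\kappa^{(4)}(1+s)\sum_{\{i,j\}\in E}z_i^2z_j^2+O(\theta n^{-4})
\]
uniformly in $z$. Both main terms are nonnegative. Let $b(s)=8s^2\kappa^{(4)}(1+s)$, which is bounded, and let $\Lambda(t)=\sup_{s\ge0}(h(s)+tb(s))$. By \ref{T:MS},
\[
3\|F_w\|_\infty=\Lambda\big(\theta(1-1/\omega)\big)+O(\theta n^{-4}).
\]

The function $\Lambda$ is convex, and $\Lambda(t)\ge\Lambda(0)+tb(s_0)$. Its slope on $t\ge0$ is thus at least $b(s_0)>0$. Distinct clique numbers therefore give values of $\Lambda$ that differ by at least $b(s_0)\theta n^{-2}$, which dominates the error term. Moreover, $\|F_w\|_\infty\ge4\lambda_0$ for large $n$.

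By Proposition \ref{Prop:Down}, an algorithm as in the statement would compute $\|F_w\|_\infty$ within $\theta n^{-4}$ in polynomial time. We apply it to $G$ and to the $n$ graphs on the same vertices that consist of one clique and isolated vertices. A comparison of the results determines $\omega$, which implies that $\mathrm P=\mathrm{NP}$.
\end{proof}

Theorems \ref{Thm:Main} and \ref{Thm:Hard} classify the radial kernels up to dilation. If $\mathrm P\ne\mathrm{NP}$, then \eqref{Pb} is solvable in polynomial time for every fixed $\lambda$ if and only if the kernel is Gaussian. For the other kernels, the dimension ceases to be an obstacle once the accuracy is fixed as well. We prove this in Appendix \ref{App:Scheme}.

\begin{theorem}[Approximation scheme]\label{Thm:Scheme}
For every effective profile and every $\delta\in(0,1]$, a deterministic algorithm computes an expansion \eqref{Exp} of cost at most $(1+\delta)J^*$ in time $(\delta\lambda)^{-O(1/(\delta\lambda))}\poly(B)$. The implied constants depend only on the profile.
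\end{theorem}

\section{Discussion and Illustration}

\subsection{Two Contrasting Examples}

For the Gaussian kernel, we have that
\[
\nabla^2F_w(z)=-F_w(z)\,\mathbf I+\sum_mw_m\kk(x_m,z)(x_m-z)(x_m-z)^T.
\]
The last sum has trace norm at most $2/\ee$. At a peak of height at least $\lambda$, fewer than $2/\lambda$ eigenvalues of the Hessian can therefore exceed $-\lambda/2$, whatever the dimension. A high peak has few flat directions.

For the Cauchy profile $\kappa(s)=1/(1+s)$, we can take $\beta=\frac12$ in the proof of Theorem \ref{Thm:Hard}. This gives
\[
h(s)=\frac{s}{2(1+s)(2+s)},\qquad s_0=\sqrt2,\qquad h(s_0)=\frac{3-2\sqrt2}2.
\]
An expansion of bounded weight is then nearly maximal on a whole sphere of arbitrarily large dimension. The regression problem is already NP-hard at $\lambda=1/160$.

The experiments of \cite{AU} use the super-exponential kernel with $\alpha=1.99$ as an admissible substitute for the Gaussian. In high dimensions, the two choices fall on different sides of the boundary between polynomial time and NP-hardness.

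\subsection{Choice of the Regularization Parameter}

For independent centered noise variables $\epsilon_m$ of unit variance, the Cauchy--Schwarz inequality in the RKHS gives
\[
\mathbb E\sup_z\Big|\frac1M\sum_m\epsilon_m\kk(x_m,z)\Big|\le M^{-1/2}.
\]
This makes $\lambda=M^{-1/2}$ a natural dimension-free choice. For this value, Theorem \ref{Thm:Main} reaches the accuracy $2^{-M}$ in time $2^{O(\sqrt M\log^2M)}\poly(B)$, while Theorem \ref{Thm:ETH} excludes the time $2^{o(\sqrt M)}\poly(B)$ under the ETH.

\subsection{Scope of the Results}

Our guarantees concern the cost. By the strong convexity of the loss, an accuracy of $\varepsilon$ also brings the fitted values within $\sqrt{2\varepsilon}$ of the optimal ones in root mean square. We do not bound the distance to a particular set of optimal positions, which need not be unique. The algorithms are meant to settle the worst-case complexity, and we make no claim about their speed in practice.

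\section{Conclusion}

We have characterized the radial kernels for which gTV regression with a fixed regularization parameter can be solved in polynomial time in arbitrary dimension. If $\mathrm P\neq\mathrm{NP}$, the Gaussian is the only one. Under the ETH, its complexity is exponential in $1/\lambda$, up to logarithmic factors in the exponent. The other effective radial kernels admit a dimension-free approximation scheme. It remains open to classify the separable kernels beyond the super-exponential family and to find the best exponent in Theorem \ref{Thm:Scheme}.

\appendix

\section{Proofs of Propositions \ref{Prop:Up} and \ref{Prop:Down}}\label{App:Red}

In this appendix, $\R^M$ carries the inner product $\langle q,q'\rangle=\frac1M\sum_mq_mq'_m$ and the associated norm. An \emph{atom} is a vector $g=\pm(\kk_n(x_m,z))_{m=1}^M$, so that $\|g\|\le1$. We call $q$ \emph{feasible} if $\langle q,g\rangle\le\lambda$ for every atom, and we set
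\[
\mathcal D(q)=\langle q,y\rangle-\tfrac12\|q\|^2.
\]
Let $\mathbf f=(f(x_m))_m$. The loss is at least $\langle q,y-\mathbf f\rangle-\frac12\|q\|^2$. If $q$ is feasible, the penalty is at least $\langle q,\mathbf f\rangle$. Hence,
\begin{equation}\label{Eq:Dual}
\mathcal D(q)\le J^*\quad\text{for every feasible }q.
\end{equation}

\begin{proof}[Proof of Proposition \ref{Prop:Up}]
Let $\beta=\min(\eta,\lambda\varepsilon/5)$ and $\delta=2\eta/\lambda$. We run the ellipsoid method from a ball that contains the unit ball. Let $q$ be the current center. If $\|q\|>1$, we make a cut that retains the unit ball.

Otherwise, $w=q/M$ satisfies $\|w\|_1\le1$. For each $n$, we call the peak finder on the points $\mathbf A_nx_m$ with the weights $w$ and $-w$, and we multiply the outputs by $\mathbf A_n^{-1}$. This gives $2N$ atoms. We replace each atom $g$ by a rational vector $\tilde g$ with $\|\tilde g-g\|\le\beta$ and $\|\tilde g\|\le1$. There are two cases.
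\begin{itemize}
\item If some $\langle q,\tilde g\rangle>\lambda$, we record $\tilde g$ and retain the half-space $\{q':\langle q'-q,\tilde g\rangle\le0\}$.
\item Otherwise, every atom satisfies $\langle q,g\rangle\le\lambda+2\eta$, so that $q/(1+\delta)$ is feasible. By \eqref{Eq:Dual},
\[
\mathcal D(q)\le(1+\delta)\,\mathcal D\big(q/(1+\delta)\big)\le(1+\delta)J^*.
\]
If $q=y$, we return $f=0$, whose cost is $\mathcal D(y)$. If not, we retain $\{q':\langle y-q,q'-q\rangle\ge0\}$. By concavity, the discarded points satisfy $\mathcal D(q')\le(1+\delta)J^*$.
\end{itemize}
We stop when the volume is smaller than that of a ball of radius $\beta\lambda$. This takes polynomially many steps.

With the recorded vectors $\tilde g_j$, we solve the quadratic program
\[
\min_{a\ge0}\ \tfrac12\Big\|\sum_ja_j\tilde g_j-y\Big\|^2+\lambda\sum_ja_j.
\]
By duality, its value is $\mathcal D(q^\circ)$, where $q^\circ$ is the projection of $y$ onto the polyhedron $\mathcal P=\{q:\langle q,\tilde g_j\rangle\le\lambda\text{ for all }j\}$. This polyhedron contains the centered ball of radius $\lambda$. In particular, $\|q^\circ\|\le\|y\|\le1$.

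The ball with center $(1-\beta)q^\circ$ and radius $\beta\lambda$ lies in $\mathcal P$ and in the unit ball. By the volume bound, one of its points $q'$ has been discarded, which can only have happened in the second case. Since $\mathcal D$ is $2$-Lipschitz on the unit ball and $\|q'-q^\circ\|\le2\beta$, we get $\mathcal D(q^\circ)\le(1+\delta)J^*+4\beta$.

Finally, we fix the optimal vector $\sum_ja_j\tilde g_j$ and take a basic solution of the linear program that minimizes $\sum_ja_j$. It has at most $M$ nonzero entries. Its cost is at most $\frac12$, so that $\sum_ja_j\le1/(2\lambda)$ and its residual has norm at most $1$. Restoring the exact atoms therefore increases the cost by at most $\beta/\lambda$. We conclude by noting that $4\beta+\beta/\lambda\le\varepsilon$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{Prop:Down}]
We repeat each point $x_m$ with $w_m\ne0$ a number $n_m=\lceil M|w_m|/2\rceil$ of times, with the label $Mw_m/(2n_m)\in[-1,1]$. This uses at most $M/2+M_0\le M$ samples, and we complete the dataset with samples of label zero. The resulting labels $y$ satisfy $\sigma:=\sup_g\langle y,g\rangle=\frac12\|F_w\|_\infty\in[2\lambda,\frac12]$.

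Consider the labels $ty$ for $t\in\{\eta,2\eta,\ldots,1\}$, and let $J_0=\frac12\|ty\|^2$ be the cost of $f=0$. If $t\sigma\le\lambda$, then $ty$ is feasible and $J^*=J_0$ by \eqref{Eq:Dual}. If $t\sigma\ge\lambda+\eta$, then the best atom with the coefficient $\eta$ has a cost of at most $J_0-\eta^2/2$.

Let $t$ be the first value for which the algorithm returns a number below $J_0-\eta^2/5$. It exists because $\sigma\ge\lambda+\eta$. It satisfies $t\sigma>\lambda$ and $(t-\eta)\sigma<\lambda+\eta$. Hence, $t>\lambda$ and $0<\sigma-\lambda/t<2\eta/\lambda$. We return $2\lambda/t$.
\end{proof}

\section{Proof of Theorem \ref{Thm:ETH}}\label{App:ETH}

\begin{proof}
Consider a graph with $n$ vertices, $n$ large, edge set $E$, and maximum cut $c^*$. Let $q(u)=\cosh\sqrt u-1$ and $\varphi=q-q^2$ for $u\ge0$. The power series of $q$ shows that $q'\ge\frac12$ and $0\le q''\le q'/6$. Thus,
\begin{equation}\label{Eq:Phi}
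\varphi''\le q'/6-2(q')^2\le-\tfrac13.
\end{equation}
For $z\in\R^n$, $s=\|z\|^2$, and $\theta=n^{-15}$, we define
\[
\Psi(z)=\ee^{-9s/2}\bigg(\frac1n\sum_{i=1}^n\varphi(z_i^2)+\theta\sum_{\{i,j\}\in E}(\sinh z_i-\sinh z_j)^2\bigg).
\]
The bracket is a combination of at most $3n^2$ exponentials $\ee^{\langle x,z\rangle}$, with $x\in\mathbb Z^n$ and $\|x\|\le2$. Its coefficients have an absolute sum of at most $7$. Since
\[
\ee^{-9s/2+\langle x,z\rangle}=\ee^{\|x\|^2/18}\,\kk(x/3,3z),
\]
we have that $\Psi(z)=9F_w(3z)$ with $\|w\|_1\le7\ee^{2/9}/9<1$. We round the weights to rationals with a total error of $O(\theta n^{-2})$.

\textbf{Vectors with equal magnitudes.} Let
\[
h(s)=\ee^{-9s/2}\varphi(s/n),\qquad b(s)=4\,\ee^{-9s/2}\sinh^2\sqrt{s/n}.
\]
If all $|z_i|$ are equal and their signs define a cut of size $j$, then $\Psi(z)=h(s)+\theta jb(s)$. The supremum of $\Psi$ over such vectors is $\Lambda(c^*)$, where $\Lambda(j)=\sup_{s\ge0}(h(s)+\theta jb(s))$. Since $\sinh^2\sqrt u\ge2q(u)$, we have that $b\ge8h$. Moreover, $h(2/9)\ge1/(30n)$ for large $n$. By evaluating at a maximizer of $h$ and using the convexity of $\Lambda$, we obtain
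\begin{equation}\label{Eq:Gap}
\Lambda(0)\ge\frac1{30n},\qquad\Lambda(j+1)-\Lambda(j)\ge\frac{\theta}{4n}\quad(j\ge0).
\end{equation}

\textbf{General vectors.} Let $\bar z$ have the signs of $z$ and the magnitudes $\sqrt{s/n}$, with either sign where $z_i=0$. Let $\Delta=\max_i|z_i^2-s/n|$, so that $\|z-\bar z\|_\infty\le\sqrt\Delta$. By \eqref{Eq:Phi},
\[
\frac1n\sum_i\varphi(z_i^2)\le\varphi(s/n)-\frac{\Delta^2}{6n}.
\]
On $[-\sqrt s,\sqrt s]^n$, the sum over the edges is $Cn^2\ee^{2\sqrt s}$-Lipschitz for the supremum norm. Maximizing over $\Delta$ and then over $s$, we find that
\[
\Psi(z)-\Psi(\bar z)\le\ee^{-9s/2}\Big(C\theta n^2\ee^{2\sqrt s}\sqrt\Delta-\frac{\Delta^2}{6n}\Big)\le C\theta^{4/3}n^3=C\theta n^{-2}.
\]

\textbf{Negative values.} Since $\varphi$ is concave and $\varphi(0)=0$, we have that $\sum_i\varphi(z_i^2)\ge\varphi(s)\ge-q(s)^2$. In addition, $q(s)\le q(9s)/9\le\ee^{3\sqrt s}/18$. Hence,
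\[
\Psi(z)\ge-\frac{\ee^{6\sqrt s-9s/2}}{324\,n}\ge-\frac{\ee^2}{324\,n}>-\frac1{40n}.
\]

Altogether, $9\|F_w\|_\infty=\Lambda(c^*)+O(\theta n^{-2})$. The numbers $\Lambda(j)$, $0\le j\le|E|$, can be computed to this accuracy in polynomial time by a univariate grid search. By \eqref{Eq:Gap}, an estimate of $\|F_w\|_\infty$ within $\theta n^{-2}$ therefore determines $c^*$. Proposition \ref{Prop:Down} provides such an estimate, with $\lambda=1/(2000n)$, $M=\lambda^{-2}$, and $\eta=n^{-O(1)}$. An algorithm as in the statement would thus compute $c^*$ in time $2^{o(n)}$, in contradiction with \ref{T:ETH}.
\end{proof}

\section{Proof of Theorem \ref{Thm:Hard} for Super-Exponential Kernels}\label{App:Super}

\begin{proof}
Let $\alpha=p/q$, and let $T$ be as in \ref{T:Has}, with $n$ large. Constants in this proof depend only on $\alpha$. We take $d=n^{16p}$ and $a=n^{-16q}$, so that $a^\alpha=1/d$. We split the coordinates into $n$ blocks of equal size. Define
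\[
g(t)=|t|^\alpha+1-\frac{|t+1|^\alpha+|t-1|^\alpha}2,\qquad\chi(t)=\frac{|t+1|^\alpha-|t-1|^\alpha}2.
\]
The function $g$ is even, continuous, and bounded, with $g(0)=0$. It is positive elsewhere, because the fraction in its definition is at most $(t^2+1)^{\alpha/2}<|t|^\alpha+1$. The function $\chi$ is odd and continuous, vanishes only at $0$, and satisfies $|\chi(t)|\le C|t|^{\alpha/2}$. For $z=a\tau$, we set
\[
A=\frac1d\sum_i|\tau_i|^\alpha,\qquad\Gamma=\frac1d\sum_ig(\tau_i),\qquad m_j=\frac1d\sum_{i\in\text{block }j}\chi(\tau_i).
\]

\textbf{Construction.} For $\sigma\in\{\pm1\}^d$, we have that $\kk(a\sigma,z)=\ee^{-Y}$, where
\[
Y=\frac1d\sum_i|\sigma_i-\tau_i|^\alpha=A+1-\Gamma-\frac1d\sum_i\sigma_i\chi(\tau_i),\qquad Y\ge\max(0,A/2-1).
\]
Given $\xi\in\{0,\pm1\}^n$, we let $\sigma$ be equal to $\xi_j$ on each block with $\xi_j\neq0$. On the other blocks, we use pairwise-independent uniform signs, read from a random row of a Sylvester--Hadamard matrix of order at most $2d$. Then, $Y$ has mean $A+1-\Gamma-\langle\xi,m\rangle$ and variance at most $CA/d$. We use the variance bound if $A\le\sqrt d$, and the lower bound on $Y$ otherwise. This gives
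\[
\mathbb E\,\kk(a\sigma,z)=\ee^{-1-A+\Gamma+\langle\xi,m\rangle}+O(d^{-1/4}),
\]
uniformly in $z$. For $\theta\in[0,1]$, consider
\[
\Psi_\theta(z)=\ee^{-A}W,\qquad W=\ee^{\Gamma}\big(1+\theta\,T(\sinh m_1,\ldots,\sinh m_n)\big)-1.
\]
We expand the hyperbolic sines into exponentials and use $\ee^{-A}=\kk(0,z)$. This gives, in polynomial time, rational points and weights with $\|w\|_1\le1$ and $7F_w=\Psi_\theta+O(n^{-4})$.

The lower bounds on $Y$ imply that $|\Psi_\theta-\Psi_0|\le\ee\theta$ and $|\Psi_\theta|\le C\ee^{-A/2}$. Moreover, $\Psi_0\ge0$, and the choice $\tau_i=1$ shows that $\sup\Psi_0\ge c_1:=(\ee^{g(1)}-1)/\ee$. We fix a rational $\theta\in(0,1]$ with $\ee\theta\le c_1/4$. Then, $\|\Psi_\theta\|_\infty=\sup\Psi_\theta\ge3c_1/4$. Proposition \ref{Prop:Down} thus applies to both $\Psi_0$ and $\Psi_\theta$ when $\lambda\le\lambda_0:=c_1/40$. An algorithm as in the statement would compute $\sup\Psi_\theta-\sup\Psi_0$ within $O(n^{-4})$ in polynomial time.

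\textbf{The maximizers have bounded coordinates.} At a maximizer of $\Psi_\theta$ or $\Psi_0$, we have that $A\le C$, $\max_j|m_j|\le C\sqrt A\le C$, and $W\ge3c_1/4$. Setting $\tau_i$ to zero decreases $A$ by $\Delta=|\tau_i|^\alpha/d\le C$. It changes $W$ by at most $\Delta'=C(1+|\tau_i|^{\alpha/2})/d$. Optimality requires that $\ee^\Delta(W-\Delta')\le W$, whence $c\Delta\le\Delta'$. It follows that $|\tau_i|\le C$ for all $i$, and so $|m_j|\le C/n$ for all $j$.

\textbf{The two cases.} Suppose that $\max T\le\gamma$. Since $T$ is multilinear, the same bound holds on $[-1,1]^n$. By homogeneity and the bound on $m$ at a maximizer of $\Psi_\theta$, we obtain
\[
\sup\Psi_\theta-\sup\Psi_0\le C_2\gamma n^{-3}.
\]

Suppose instead that $T(s)\ge\frac12$ for some $s\in\{\pm1\}^n$. A maximizer of $\Psi_0$ has $\Gamma\ge\log(1+c_1)$ and $|\tau_i|\le C$. On this bounded range, continuity gives $g\le\frac12\log(1+c_1)+C|\chi|$. Hence, $\bar\chi:=\frac1d\sum_i|\chi(\tau_i)|\ge c$.

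The function $\Psi_0$ is invariant under permutations and sign changes of the coordinates. We sort the coordinates by $|\chi(\tau_i)|$, deal them cyclically to the blocks, and give the sign $s_j$ to block $j$. The new point still maximizes $\Psi_0$ and has $m_j=s_j\bar\chi/n+O(1/d)$. Since $\ee^{\Gamma-A}\ge c_1$ at this point,
\[
\sup\Psi_\theta-\sup\Psi_0\ge\theta c_1\big(\tfrac12(\bar\chi/n)^3-O(1/d)\big)\ge c_2n^{-3}.
\]
The constants $c_2$ and $C_2$ do not depend on $\gamma$. For $\gamma<c_2/(2C_2)$, the algorithm distinguishes the two cases of \ref{T:Has}, which implies that $\mathrm P=\mathrm{NP}$.
\end{proof}

\section{Proof of Theorem \ref{Thm:Scheme}}\label{App:Scheme}

\begin{proof}
We may assume that $y\ne0$. The vector $\lambda y$ is feasible in \eqref{Eq:Dual}, so that $J^*\ge\frac{\lambda}{2M}\sum_my_m^2$. We apply Proposition \ref{Prop:Up} with $\varepsilon$ equal to $\delta/2$ times this lower bound. It then suffices to build a $(\lambda,C\eta)$-peak finder whose running time is $\eta^{-O(1/\eta)}$ times a polynomial, where $\eta\le\min(\lambda,\frac14)$ is a small constant multiple of $\delta\lambda$. As before, we only need one good candidate.

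Let $z^*$ maximize $F=F_w$, with $F(z^*)\ge\lambda$. By trying all data points, we may take the one nearest to $z^*$ as the origin. Let $R=\|z^*\|$. Since $\kappa(R^2)\ge\lambda$, we have that $R\le\eta^{-O(1)}$. Positive-definiteness gives
\begin{equation}\label{Eq:Hold}
|F(z)-F(z')|\le\sqrt{2-2\kappa(\|z-z'\|^2)}\le C\|z-z'\|^{c}.
\end{equation}
Hence, either the origin is a good candidate or $R\ge\eta^{O(1)}$. In the second case, $O(\log(1/\eta))$ trials determine $R$ within a factor of two.

We apply Lemma \ref{Lem:Split} with $\tau=\eta$ and
\[
\mathbf S=\sum_{x_m\ne0}|w_m|\,\frac{x_mx_m^T}{\|x_m\|^2}.
\]
Then, $\dim U\le1/\eta$. Write $z^*=u^*+v^*$. A grid of $\eta^{-O(1/\eta)}$ pairs $(u,\rho)\in U\times[0,\infty)$ contains one with $\|u-u^*\|\le\eta R$ and $0\le\|v^*\|-\rho\le\eta R$. For this pair, there is a point $z'=u+v'$ with $v'\in V$, $\|v'\|=\rho$, and $\|z'-z^*\|\le2\eta R$. The segment from $z^*$ to $z'$ stays at distance at least $R/2$ from the data points. By \eqref{Eq:Der}, $\|\nabla F\|\le4/R$ on this segment, so that $F(z')\ge F(z^*)-8\eta$. If $\rho=0$, then $u=z'$ is a good candidate.

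Otherwise, we show that $F$ is almost affine on the sphere $\{u+v:v\in V,\ \|v\|=\rho\}$. Let $s_m=\|x_m-u\|^2+\rho^2$. By the choice of the origin,
\[
\|x_m\|\le2\|x_m-z^*\|\le4\|x_m-z'\|\le4\sqrt{2s_m}.
\]
Thus, $s_m^2\ge\rho^2\|x_m\|^2/32$. On the sphere, $\|x_m-u-v\|^2=s_m(1-\zeta_m)$, where $\zeta_m=2\langle x_m,v\rangle/s_m\in[-1,1]$. It follows that
\[
\sum_m|w_m|\zeta_m^2\le128\,\rho^{-2}\,v^T\mathbf Sv\le128\,\eta.
\]
For $s>0$ and $|\zeta|\le1$, the bounds \eqref{Eq:Der} give
\[
\big|\kappa(s(1-\zeta))-\kappa(s)+s\kappa'(s)\zeta\big|\le8\zeta^2.
\]
Indeed, this follows from Taylor's formula if $|\zeta|\le\frac12$, and the left-hand side never exceeds $2$. With $P$ the orthogonal projection onto $V$, we conclude that
\[
F(u+v)=\sum_mw_m\kappa(s_m)+\langle b,v\rangle+O(\eta),\qquad b=-2\sum_mw_m\kappa'(s_m)Px_m,
\]
uniformly on the sphere. We take $v=\rho b/\|b\|$, or any $v\in V$ of norm $\rho$ if $b=0$. Then, $F(u+v)\ge F(z')-O(\eta)\ge F(z^*)-O(\eta)$.

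It is enough to know $b$ within $\eta/\rho$, which finite differences achieve thanks to \eqref{Eq:Der}. By \eqref{Eq:Hold}, rounding $u+v$ to polynomially many bits changes $F$ by at most $\eta$. This gives the required candidate.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ABS} S. Arora, B. Barak, and D. Steurer, \emph{Subexponential algorithms for unique games and related problems}, J. ACM, 62 (2015).
\bibitem{AU} S. Aziznejad and M. Unser, \emph{Multi-kernel regression with sparsity constraint}, arXiv:1811.00836; SIAM J. Math. Data Sci., 3 (2021).
\bibitem{Bach} F. Bach, \emph{Breaking the curse of dimensionality with convex neural networks}, J. Mach. Learn. Res., 18 (2017).
\bibitem{BP} K. Bredies and H. K. Pikkarainen, \emph{Inverse problems in spaces of measures}, ESAIM Control Optim. Calc. Var., 19 (2013).
\bibitem{Chizat} L. Chizat, \emph{Sparse optimization on measures with over-parameterized gradient descent}, Math. Program., 194 (2022).
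\bibitem{DGM} Y. De Castro, S. Gadat, and C. Marteau, \emph{Fast Spawn\&Prune (FS\&P): Global convergence of stochastic conic particle gradient descent via birth/death process}, arXiv:2605.19784, 2026.
\bibitem{DDPS} Q. Denoyelle, V. Duval, G. Peyr\'e, and E. Soubies, \emph{The sliding Frank--Wolfe algorithm and its application to super-resolution microscopy}, Inverse Problems, 36 (2020).
\bibitem{FGW} A. Flinth, F. de Gournay, and P. Weiss, \emph{On the linear convergence rates of exchange and continuous methods for total variation minimization}, Math. Program., 190 (2021).
\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz, and A. Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}, Springer, 1988.
\bibitem{Hastad} J. H{\aa}stad, \emph{Some optimal inapproximability results}, J. ACM, 48 (2001).
\bibitem{IPZ} R. Impagliazzo, R. Paturi, and F. Zane, \emph{Which problems have strongly exponential complexity?}, J. Comput. System Sci., 63 (2001).
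\bibitem{KTK} M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan, \emph{The polynomial solvability of convex quadratic programming}, USSR Comput. Math. Math. Phys., 20 (1980).
\bibitem{LLM} J. C. H. Lee, J. Li, C. Musco, J. M. Phillips, and W. M. Tai, \emph{Finding an approximate mode of a kernel density estimate}, in Proc. European Symposium on Algorithms, 2021.
\bibitem{LMW} X. Luo, C. Musco, and C. Widdershoven, \emph{Dimensionality reduction for general KDE mode finding}, in Proc. International Conference on Machine Learning, 2023.
\bibitem{MS} T. S. Motzkin and E. G. Straus, \emph{Maxima for graphs and a new proof of a theorem of Tur\'an}, Canad. J. Math., 17 (1965).
\bibitem{Nesterov} Yu. Nesterov, \emph{Random walk in a simplex and quadratic optimization over convex polytopes}, CORE Discussion Paper 2003/71, 2003.
\bibitem{Renegar} J. Renegar, \emph{On the computational complexity and geometry of the first-order theory of the reals, Part I}, J. Symbolic Comput., 13 (1992).
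\bibitem{Schoenberg} I. J. Schoenberg, \emph{Metric spaces and completely monotone functions}, Ann. of Math., 39 (1938).
\bibitem{SS} B. Sch\"olkopf and A. J. Smola, \emph{Learning with Kernels}, MIT Press, 2002.
\bibitem{Vavasis} S. A. Vavasis, \emph{Approximation algorithms for indefinite quadratic programming}, Math. Program., 57 (1992).
\end{thebibliography}

\end{document}
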